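\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\sH}{\mathsf H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cs}{\mathsf{CS}}
\newcommand{\bc}{\mathrm{bc}}
\newcommand{\hf}{\widehat f}
\newcommand{\hl}{\hat\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Validation-tuned Confidence Balls under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap confidence balls for importance-weighted kernel ridge regression are justified by undersmoothing, but in practice the regularization parameter is chosen by validation. This paper determines the asymptotic coverage of the validated ball. Under a standard source condition, the coverage is nominal if and only if an explicit index, which does not involve the regression function, tends to zero. For the Gaussian kernel on a cube and a bounded density ratio, the coverage is nominal in dimensions one and two and tends to zero in every higher dimension. A heavy-tailed density ratio can restore nominal coverage. We also show that the source condition is sharp and that plug-in bias correction is valid, but exact only when it is not needed. For bounded density ratios, we give a radius that is asymptotically exact around the validated estimator for both polynomial and exponential spectra.
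\end{abstract}

\section{Introduction}

Under \emph{covariate shift}, a regression function $f_*$ is learned from labelled draws of a source distribution $\PP$ and judged in the $L^2$ norm of a target distribution $\QQ$. Hou and Xia (2026) showed how to attach a confidence ball to importance-weighted kernel ridge regression (IWKRR) in this setting. The center is the estimator, the radius is a multiplier bootstrap quantile, and inverting the ball gives a goodness-of-fit test. Their guarantees need a deterministic regularization parameter $\lambda$ that makes the bias negligible. Their simulations and data analyses select $\lambda$ by validation, as most users would. Validation trades bias against variance, so it works against the condition that justifies the ball. We therefore ask: \emph{what is the coverage of the ball when $\lambda$ is validated?} and, \emph{when it is not nominal, can it be corrected without giving up the validated estimator?}

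The answer rests on the \emph{saturation} of ridge regression. For every sufficiently smooth $f_*\ne0$, the squared bias is asymptotically proportional to $\lambda^2$. Let $V$ denote $n$ times the integrated variance. At the minimum of the risk, $n$ times the squared bias is then close to
\[
D=\frac12\,\frac{dV}{d\log(1/\lambda)},
\]
whatever $f_*$ may be. The bootstrap omits this amount. The omission matters exactly when $D$ is not negligible next to the standard deviation $\Sigma$ of the noise part of the scaled squared loss, so the relevant index is $\omega=D/\Sigma$. The main difficulty in proving this is that $D$ and $\Sigma$ can both be far smaller than the loss. An oracle inequality with leading constant $1+o(1)$ is therefore too coarse. The selected $\lambda$ may also depend on the same data as the ball.

Our contributions are the following. First, we derive the asymptotic coverage of the validated ball under random design and heteroskedastic noise, for independent tuning, hold-out and $K$-fold cross-validation (Theorem~\ref{thm:main}). Table~\ref{tab} lists some consequences. Second, we give the corresponding formula for the bias-corrected ball that Hou and Xia proposed without a guarantee. Third, for bounded density ratios, we construct an asymptotically exact ball around the validated estimator (Theorem~\ref{thm:exact}). For eigenvalues $\mu_j\asymp j^{-\beta}$, it has the minimax radius for every $\beta>1$, whereas Corollary~4.2 of Hou and Xia needs $\beta>5$ and undersmooths by a power of $n$. Finally, we show that the source exponent cannot be lowered (Theorem~\ref{thm:sharp}).

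\begin{table}[ht]
\centering
\caption{Limiting coverage of the validated ball. The density ratio $\rho$ is bounded except in the last row.}\label{tab}
\begin{tabular}{lcc}
\toprule
Setting & Coverage $\to1-\alpha$ & Coverage $\to0$\\
\midrule
$\mu_j\asymp j^{-\beta}$ & never & $\beta>1$\\
$\mu_j\asymp\exp(-cj^\zeta)$ & $\zeta>1/2$ & $\zeta<1/2$\\
Gaussian kernel on $[-1,1]^d$ & $d\le2$ & $d\ge3$\\
Circle, exponent $\zeta$, $\rho\propto|x|^{-a}$, $1/2<a<1$ & $\zeta>1-a$ & $\zeta<1-a$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

{\it Kernel inference and covariate shift.} The bootstrap of Hou and Xia (2026) extends that of Singh and Vijaykumar (2023). Both papers prove nonasymptotic bounds for deterministic $\lambda$. Importance-weighted validation is due to Sugiyama, Krauledat and M\"uller (2007). Ma, Pathak and Wainwright (2023) analyzed truncated IWKRR with bounded eigenfunctions, a condition that we use only for unbounded density ratios.

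{\it Data-driven smoothing.} Kneip (1994) and Bellec and Yang (2019) bound the excess risk of selecting or aggregating ordered smoothers. We borrow from this literature the idea of chaining along the ordered family. Saturation is classical in inverse problems (Neubauer, 1997), where it is a limitation on rates. Here it does the work usually done by a self-similarity assumption.

{\it Confidence balls.} Cox (1993) and Freedman (1999) showed that a mismatch in the mean of a squared norm can destroy the coverage of a ball. Szab\'o, van der Vaart and van Zanten (2015) and Hadji and Szab\'o (2019) study balls tuned by marginal likelihood in the white noise model. They obtain conservative coverage after inflating the radius. Our exact ball follows the loss-estimation principle of Li (1989), Beran and D\"umbgen (1998), and Robins and van der Vaart (2006). Like the intervals of Calonico, Cattaneo and Farrell (2018), it accounts for the noise in the correction. We know of no earlier coverage formula, or necessary and sufficient condition, for a validated kernel ridge ball, even without covariate shift.

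\subsection{Notations}

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\QQ)$ or $\ell^2$, and $\|\cdot\|$ also for the operator norm. We put $t=\log(1/\lambda)$, regard functions of $\lambda$ as functions of $t$, and denote $t$-derivatives by a dot. Constants in $\lesssim$ and $\asymp$ may depend on the model, but not on $n$ or $t$. The standard normal distribution function is $\Phi$.

\section{Problem Formulation and Preliminaries}

\subsection{Model and estimator}

The observations $(X_i,Y_i)$ are i.i.d., with $X_i\sim\PP$, $Y_i=f_*(X_i)+\varepsilon_i$ and $\EE[\varepsilon_i\mid X_i]=0$. The density ratio $\rho=d\QQ/d\PP$ is known. The kernel $k$ is fixed and satisfies $k(x,x)\le\kappa^2$. Its RKHS $\sH$ is separable and infinite-dimensional, and embeds injectively in $L^2(\QQ)$.

Let $(\mu_j,\phi_j)$ be the positive eigenpairs of the integral operator $\cL_Q$, so that $(\mu_j^{1/2}\phi_j)$ is an orthonormal basis of $\sH$. We identify $\sum f_j\phi_j$ with $(f_j)\in\ell^2$. For $r\ge0$, the source space $\sH^r=\cL_Q^r\sH$ has squared norm $\sum f_j^2\mu_j^{-1-2r}$.

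Given a deterministic truncation level $\tau_n\in(0,\infty]$ and $w=\rho\wedge\tau_n$, the IWKRR estimator is
\[
\hf_\lambda=\arg\min_{f\in\sH}\ \frac1n\sum_{i=1}^nw(X_i)\{Y_i-f(X_i)\}^2+\lambda\|f\|_\sH^2 .
\]
We write $\cL_nf=n^{-1}\sum_{i\le n}w(X_i)f(X_i)k(X_i,\cdot)$.

\subsection{The validation index}

Put $s_j=\mu_j/(\mu_j+\lambda)$ and $S=\mathrm{diag}(s_j)$, so that $\dot s_j=s_j(1-s_j)$. The effective dimension is $\cN=\sum s_j$. With $M_{jk}=\EE_\PP[\rho(X)^2\varepsilon^2\phi_j(X)\phi_k(X)]$, define
\begin{align*}
V&=\sum_jM_{jj}s_j^2,&\Sigma^2&=2\sum_{j,k}s_j^2s_k^2M_{jk}^2,\\
D&=\dot V/2=\sum_jM_{jj}s_j^2(1-s_j),&D^\bc&=\sum_jM_{jj}s_j^2(1-s_j)^2 .
\end{align*}
If $Z\sim\mathrm N(0,SMS)$, then $\|Z\|^2$ has mean $V$ and standard deviation $\Sigma$. We call $\omega=D/\Sigma$ the \emph{validation index}, and set $\omega^\bc=D^\bc/\Sigma$. None of these functions involves $f_*$.

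\section{Inference Procedure}

\subsection{Selection by validation}

Fix $K\ge1$. For $l\le K$, let $\mathcal T_l$ and $\mathcal V_l$ be disjoint deterministic index sets of sizes $m$ and $m'$, where $m\asymp m'\asymp n$. Different splits may overlap each other, and the inference sample $\{1,\dots,n\}$, in any way. This covers independent tuning samples, hold-out with or without refitting, and $K$-fold cross-validation. With $\hf^{\,l}_\lambda$ fitted on $\mathcal T_l$, let $\hl$ be any measurable minimizer over $[n^{-\chi},1]$ of
\[
\widehat R(\lambda)=\frac1K\sum_{l=1}^K\frac{\sum_{i\in\mathcal V_l}\rho(X_i)\{Y_i-\hf^{\,l}_\lambda(X_i)\}^2}{\sum_{i\in\mathcal V_l}\rho(X_i)} .
\]
The exponent $\chi>1/2$ is fixed.

\subsection{Three bootstrap balls}

Let $z_1,\dots,z_n$ be independent standard normal multipliers with average $\bar z$, and let
\begin{align*}
B_\lambda&=n^{-1/2}\sum_{i=1}^n(z_i-\bar z)\,w(X_i)\{Y_i-\hf_\lambda(X_i)\}(\cL_n+\lambda)^{-1}k(X_i,\cdot),\\
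\widehat b_\lambda&=\sqrt n\,\lambda(\cL_n+\lambda)^{-1}\hf_\lambda .
\end{align*}
Write $\widehat q(\cdot)$ for the $(1-\alpha)$-quantile given the data, where $\alpha\in(0,1)$. Run at $\hl$, Algorithms~1 and~2 of Hou and Xia (2026) give the plain and the bias-corrected balls
\begin{align*}
\cs&=\big\{f:n\|\hf_{\hl}-f\|^2\le\widehat q\big(\|B_{\hl}\|^2\big)\big\},\\
\cs^\bc&=\big\{f:n\|\hf_{\hl}-f\|^2\le\widehat q\big(\|B_{\hl}-\widehat b_{\hl}\|^2\big)\big\}.
\end{align*}
Our third ball needs one more fit, at $\lambda_0=n^{-1/2}$. Using the same multipliers for both fits, set
\begin{equation}\label{eq:ex}
\hat c^{\,2}=\|\hf_{\hl}-\hf_{\lambda_0}\|^2+n^{-1}\widehat q\big(\|B_{\hl}\|^2-\|B_{\hl}-B_{\lambda_0}\|^2\big),
\end{equation}
and let $\cs^{\mathrm{ex}}=\{f:\|\hf_{\hl}-f\|^2\le\hat c^{\,2}\}$. This set is empty if the right side of \eqref{eq:ex} is negative.

\section{Theoretical Guarantees}

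\subsection{Assumptions}

\begin{assumption}[noise and overlap]\label{as:noise}
There are positive constants such that, almost surely, $\EE[\varepsilon^2\mid X]\ge\underline\sigma^2$, $\EE[\varepsilon^4\mid X]\le\overline\sigma^4$ and $\rho(X)\ge\underline\rho$.
\end{assumption}

\begin{assumption}[source condition]\label{as:source}
$f_*\in\sH^{1/2}\setminus\{0\}$. That is, $f_*=\cL_Qg$ with $0\ne g\in\ell^2$.
\end{assumption}

Apart from $f_*\neq0$, both assumptions follow from those behind the explicit rates of Hou and Xia (2026).

\begin{assumption}[regular spectrum]\label{as:spec}
For some $L>0$ and $\gamma\in[0,1)$, the count $\nu(t)=1+\#\{j:|\log(1/\mu_j)-t|\le L\}$ satisfies
\[
\nu(t)\lesssim\nu(t')\lesssim e^{\gamma(t'-t)}\nu(t),\qquad0\le t\le t'.
\]
\end{assumption}

This holds for all the spectra in Table~\ref{tab}.

\begin{assumption}[weights]\label{as:w}
One of the following holds.
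\begin{itemize}
\item[(B)] $\rho\le\overline\rho\le\tau_n$ for a constant $\overline\rho$, and $\chi<1$.
\item[(H)] $\EE_\PP\rho^\theta<\infty$ for some $\theta>2$, $\sup_j\|\phi_j\|_\infty<\infty$, and for some $\eta_0>0$ the effective dimension at $\lambda=n^{-\chi}$ is $\lesssim n^{-\eta_0}(\tau_n\wedge n^{1/\theta})^{\theta-1}$.
\end{itemize}
\end{assumption}

For exponentially decaying eigenvalues, the last condition in (H) holds whenever $\tau_n\ge n^\epsilon$ for some $\epsilon>0$. This includes the untruncated estimator.

\subsection{General coverage of validated balls}

For large $n$, the equation
\begin{equation}\label{eq:ln}
m\lambda^2\|g\|^2=1+D
\end{equation}
has a unique root $\lambda_n\in(0,1)$. A subscript $n$ on $t,\cN,V,D,\Sigma$ or $\omega$ means evaluation at $\lambda_n$. The first result identifies the bias that validation leaves behind.

\begin{proposition}[validated bias]\label{prop:sel}
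Under Assumptions~\ref{as:noise}--\ref{as:w}, with $\hat t=\log(1/\hl)$,
\[
m\hl^2\|g\|^2=D_n+o_P(D_n+\Sigma_n),\qquad\cN(\hat t)=\cN_n+o_P(D_n+\Sigma_n).
\]
Moreover, $\hl/\lambda_n\to1$ in probability along any subsequence on which $\omega_n$ is bounded away from zero.
\end{proposition}

Let $G_n$ be the distribution function of $(\|Z\|^2-V)/\Sigma$ at $\lambda_n$, and let $q_n$ be its $(1-\alpha)$-quantile.

\begin{theorem}[coverage]\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:w},
\begin{align}
P(f_*\in\cs)&=G_n\big(q_n-(n/m)\,\omega_n\big)+o(1),\label{eq:cov}\\
P(f_*\in\cs^\bc)&=G_n\big(q_n+\omega_n^\bc\big)+o(1).\label{eq:covbc}
\end{align}
Under (B), $G_n\to\Phi$. In both cases (B) and (H), the following hold.
\begin{enumerate}
\item[(1)] The coverage of either ball tends to $1-\alpha$ if and only if $\omega\to0$ as $\lambda\to0$.
\item[(2)] If $\omega\to\infty$, the coverage of $\cs$ tends to zero and that of $\cs^\bc$ tends to one.
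\item[(3)] Always, $\liminf_nP(f_*\in\cs^\bc)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

Thus validation gives nominal coverage for one function in $\sH^{1/2}\setminus\{0\}$ if and only if it does so for all of them. In case (2), the test obtained by inverting $\cs$ rejects a true null hypothesis with probability tending to one.

\subsection{Examples}

Assumptions~\ref{as:noise} and~\ref{as:source} are in force throughout this subsection.

\begin{corollary}[bounded density ratio]\label{cor:bd}
Under Assumption~\ref{as:spec} and (B), the coverage of $\cs$ tends to $1-\alpha$ if and only if
\[
\frac{d\sqrt\cN}{d\log(1/\lambda)}\to0\qquad\text{as }\lambda\to0.
\]
In particular, $\cN=o(\log^2(1/\lambda))$ is necessary.
\begin{enumerate}
\item[(1)] If $\mu_j\asymp j^{-\beta}$ with $\beta>1$, the coverage tends to zero.
\item[(2)] If $\mu_j\asymp\exp(-cj^\zeta)$, it tends to $1-\alpha$ for $\zeta>1/2$ and to zero for $\zeta<1/2$. For $\zeta=1/2$, all its limit points lie in $(0,1-\alpha)$.
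\end{enumerate}
\end{corollary}

\begin{corollary}[Gaussian kernel]\label{cor:gauss}
Let $k(x,y)=\exp(-b|x-y|^2/2)$ with $b>0$, and assume (B).
\begin{enumerate}
\item[(1)] Let $\QQ$ have a density on $[-1,1]^d$ that is bounded above and away from zero. The coverage of $\cs$ tends to $1-\alpha$ if $d\le2$ and to zero if $d\ge3$.
\item[(2)] Let $\PP=\QQ=\mathrm N(0,I_2)$, $b=1$, $m=n$ and $\alpha=0.1$, with constant noise variance. To three decimals, every limit point of the coverage equals $0.777$ for $\cs$ and $0.927$ for $\cs^\bc$.
\end{enumerate}
\end{corollary}

A bounded density ratio changes $\omega$ by a bounded factor only. An unbounded one can move the threshold.

\begin{corollary}[heavy-tailed density ratio]\label{cor:heavy}
Let $\QQ$ be uniform on the circle $[-1/2,1/2)$, and let $k$ be translation invariant with Fourier coefficients $\asymp\exp(-c|j|^\zeta)$. Let $\rho(x)\propto|x|^{-a}$ with $1/2<a<1$, and $\tau_n\ge n^\epsilon$. The coverage of $\cs$ tends to $1-\alpha$ if and only if $\zeta>1-a$. It tends to zero if $\zeta<1-a$.
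\end{corollary}

For $1-a<\zeta<1/2$, the coverage therefore tends to zero with labels drawn from the target itself, and to $1-\alpha$ with labels drawn from the shifted source. The shift leaves the order of $D$ unchanged but raises $\Sigma$ from $\cN^{1/2}$ to $\cN^a$, which hides the omitted bias.

\subsection{Exact coverage without undersmoothing the center}

\begin{theorem}[exact ball]\label{thm:exact}
Under Assumptions~\ref{as:noise}--\ref{as:spec} and (B),
\[
P(f_*\in\cs^{\mathrm{ex}})\to1-\alpha\qquad\text{and}\qquad\frac{\hat c^{\,2}}{\|\hf_{\hl}-f_*\|^2}\xrightarrow{P}1 .
\]
With probability tending to one, $\hat c^{\,2}\asymp\cN_n/n$. In particular, $\hat c\asymp n^{-\beta/(2\beta+1)}$ if $\mu_j\asymp j^{-\beta}$ with $\beta>1$.
\end{theorem}

The last order is the minimax estimation rate for source exponent $1/2$ (Caponnetto and De Vito, 2007). The procedure does not use $\beta$.

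\subsection{Sharpness of the source condition}

\begin{theorem}[failure below saturation]\label{thm:sharp}
Fix the law of $(X,\varepsilon)$. Let Assumptions~\ref{as:noise} and~\ref{as:w} hold, and let $\mu_j\asymp\exp(-cj^\zeta)$ with any $\zeta>0$. For each $r\in[0,1/2)$, the set of $f_*\in\sH^r$ with $\liminf_nP(f_*\in\cs)=0$ contains a dense $G_\delta$ subset of $\sH^r$.
\end{theorem}

For a bounded ratio and $\zeta>1/2$, the validated ball is thus exact at every nonzero function with source exponent $1/2$, and fails at a generic function with any smaller exponent.

\section{Discussion}

{\it Finite samples.} Our results are limits at a fixed $f_*$, and we do not claim uniformity over source balls. The limits can be approached very slowly. For the Gaussian kernel on the square, $\omega_n$ is of order $1/\log\log n$. The near-nominal sizes simulated by Hou and Xia (2026) concern $n=300$ and a density ratio that is not bounded away from zero, so our theorems do not apply to them.

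{\it Other tuning parameters.} We validate $\lambda$ over an interval and keep the kernel and $\tau_n$ deterministic. Validating the truncation level or the bandwidth as well remains open, as does Theorem~\ref{thm:exact} for unbounded density ratios.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{J. Amer. Statist. Assoc.} 113.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. \emph{Ann. Statist.} 21.

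Freedman, D. (1999). On the Bernstein--von Mises theorem with infinite-dimensional parameters. \emph{Ann. Statist.} 27.

Hadji, A. and Szab\'o, B. (2019). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? arXiv:1904.01383.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14.

Hou, Z. and Xia, D. (2026). Nonparametric goodness-of-fit testing under covariate shift. arXiv:2608.04860.

Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.

Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127.

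Neubauer, A. (1997). On converse and saturation results for Tikhonov regularization of linear ill-posed problems. \emph{SIAM J. Numer. Anal.} 34.

Rasmussen, C. E. and Williams, C. K. I. (2006). \emph{Gaussian Processes for Machine Learning}. MIT Press.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.

Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.

Sugiyama, M., Krauledat, M. and M\"uller, K.-R. (2007). Covariate shift adaptation by importance weighted cross validation. \emph{J. Mach. Learn. Res.} 8.

Szab\'o, B., van der Vaart, A. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43.
\par}

\appendix

\section{Proofs of Main Results}

The lemmas stated here are proved in Appendix~\ref{app:lem}.

\subsection{Preparations}

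Put $\Gamma=1+D$ and $\Theta=m\lambda^2\|g\|^2$, so that \eqref{eq:ln} reads $\Theta(t_n)=\Gamma_n$. Define
\[
\Lambda_n=\Gamma_n+\Sigma_n,\qquad\Delta(t)=\Theta(t)+|\cN(t)-\cN_n|,\qquad\Xi=\cN+\Theta .
\]
For $a\in\ell^1$, let $[a]=(\sum_{j,k}a_ja_kM_{jk}^2)^{1/2}$. This is the $L^2$ norm of
\[
\rho(X_1)\varepsilon_1\,\rho(X_2)\varepsilon_2\sum_ja_j\phi_j(X_1)\phi_j(X_2),
\]
and hence a seminorm.

\begin{lemma}[spectral estimates]\label{lem:spec}
We have $M_{jj}\asymp1$ and, for $t\ge0$,
\[
1+\dot\cN\asymp\Gamma\asymp1+D^\bc\asymp\nu,\qquad\Gamma\lesssim\sum s_j^4\asymp\cN\lesssim(1+t)\Gamma,\qquad-D\le\dot D\le2D .
\]
There is $h\in(1/2,1)$ such that $[a]\lesssim\min(\|a\|_1,\|a\|_1^h)$ whenever $\|a\|_\infty\lesssim1$, and $\cN^{1/2}\lesssim\Sigma\lesssim\cN^h$. Under (B), $[a]\asymp\|a\|_2$ and $\Sigma\asymp\cN^{1/2}$.
\end{lemma}

The logarithmic derivative of $\Gamma/\Theta$ therefore lies in $[1,4]$, which justifies \eqref{eq:ln}. Since $1\le\Gamma\lesssim\lambda^{-1}$, we have $n^{-1/2}\lesssim\lambda_n\lesssim n^{-1/3}$. So $\lambda_n$ eventually lies in the search interval, $\Sigma_n\to\infty$, and $\Lambda_n\lesssim\cN_n\lesssim n^{1/2}$. Also,
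\begin{equation}\label{eq:Xi}
\Xi(t)\lesssim\Gamma_n\log n+\Delta(t).
\end{equation}

Under (H), $n\PP(\rho>n^{1/\theta})\to0$. Truncating all weights at $n^{1/\theta}$, including those in $\widehat R$, thus changes nothing with probability tending to one. We do so, and write $w$ for the resulting training or validation weight as appropriate. With $\phi=(\phi_j)_j$, put
\[
\xi=n^{-1/2}\sum_{i\le n}w(X_i)\varepsilon_i\phi(X_i),\qquad\xi^*=n^{-1/2}\sum_{i\le n}z_iw(X_i)\varepsilon_i\phi(X_i).
\]
Let $\xi_l$ and $\xi_l'$ be the analogues of $\xi$ on $\mathcal T_l$ and $\mathcal V_l$. These sequences need not lie in $\ell^2$, but their images under $S^{1/2}$ do.

A \emph{data-dependent} $t$ is any measurable function of the observations with values in $[0,\chi\log n]$. Stochastic orders refer to the joint law of data and multipliers. For random $Y$, the statement $X=O_P(Y)$ means $\|X\|/Y=O_P(1)$, and similarly for $o_P$.

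\begin{lemma}[linearization]\label{lem:lin}
There is $\eta>0$ such that, at any data-dependent $t$,
\begin{align*}
\sqrt n(\hf_\lambda-f_*)&=S\xi-\sqrt n\lambda Sg+O_P(n^{-\eta}\Xi^{1/2}),\\
B_\lambda&=S\xi^*+O_P(n^{-\eta}\Xi^{1/2}),\\
\widehat b_\lambda&=\sqrt n\lambda S^2g+S(I-S)\xi+O_P(n^{-\eta}\Xi^{1/2}).
\end{align*}
Each leading term is $O_P(\sqrt{\Xi\log n})$. Moreover, with $e_l=S\xi_l-\sqrt m\lambda Sg$ and a random $R_0$ that does not depend on $\lambda$,
\[
m\{\widehat R(\lambda)-R_0\}=\frac1K\sum_l\Big\{\|e_l\|^2-2\sqrt{m/m'}\,\ip{e_l}{\xi_l'}\Big\}+O_P(n^{-\eta}\Xi).
\]
Under (B), if $t\le\frac12\log n$ with probability tending to one, any $\eta<1/4$ is admissible.
\end{lemma}

\begin{lemma}[fluctuations]\label{lem:fl}
Let $a_j(t)=c_jp(s_j(t))$ and $A=\mathrm{diag}(a_j)$. Here $p$ is a fixed polynomial with $p(0)=0$, and the deterministic $c_j\in[-1,1]$ may depend on $n$. Let $(\xi^1,\xi^2)$ be one of $(\xi,\xi)$, $(\xi^*,\xi^*)$, $(\xi,\xi^*)$, $(\xi_l,\xi_l)$ and $(\xi_l',\xi_l)$. Let $U(t)$ be the part of $\ip{\xi^1}{A\xi^2}$ that comes from pairs of distinct observations. Then $\|U(t)\|_{L^2}\lesssim[a(t)]$ for deterministic $t$. At any data-dependent $t$, with $\eta$ as in Lemma~\ref{lem:lin},
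\begin{gather}
\ip{\xi^1}{A\xi^2}=\mathbf 1\{\xi^1=\xi^2\}\sum a_jM_{jj}+U(t)+O_P(n^{-\eta}\cN),\label{eq:diag}\\
|U(t)-U(t_n)|+\sqrt n\lambda\,|\ip{Ag}{\xi^1}|=o_P\big(\Lambda_n+\Delta(t)\big).\label{eq:fl}
\end{gather}
If $p(1)=0$, then also $U(t_n)=o_P(\Lambda_n)$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:sel}}

Let $\cR=V+\Theta\|Sg\|^2/\|g\|^2$. Since $\widehat R(\hl)\le\widehat R(\lambda_n)$, Lemmas~\ref{lem:lin} and~\ref{lem:fl} and \eqref{eq:Xi} give
\begin{equation}\label{eq:basic}
\cR(\hat t)-\cR(t_n)\le o_P\big(\Lambda_n+\Delta(\hat t)\big).
\end{equation}
We claim that, for some $c,C>0$ and all $t\ge0$,
\begin{equation}\label{eq:drift}
\cR(t)-\cR(t_n)\ge c\Delta(t)-C\Gamma_n .
\end{equation}
For $t\le t_n$, both $V_n-V(t)$ and $\cN_n-\cN(t)$ are $\lesssim\Gamma_n(t_n-t)$, while $\Theta(t)=\Gamma_ne^{2(t_n-t)}$ and $\|Sg\|\gtrsim1$. This gives \eqref{eq:drift}. For $t\ge t_n$, we have $\Theta(t)\le\Gamma_n$. We also have $\Gamma(t)-\Gamma_n\le V(t)-V_n$, because $\dot D\le\dot V$. The identity $\cN=\sum s_j^2+\dot\cN$ then yields
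\[
\cN(t)-\cN_n\lesssim V(t)-V_n+\Gamma(t)\lesssim V(t)-V_n+\Gamma_n,
\]
which again gives \eqref{eq:drift}.

Together, \eqref{eq:basic} and \eqref{eq:drift} show that $\Delta(\hat t)\lesssim\Gamma_n+o_P(\Lambda_n)$. It suffices to consider subsequences on which $\Gamma_n/\Lambda_n$ converges. If the limit is zero, both expansions follow at once.

Otherwise $\Gamma_n\asymp\Lambda_n\to\infty$, and $\dot\cN\gtrsim\Gamma_n$ on $[t_n,\infty)$. The bound on $\Delta(\hat t)$ then gives $\hat t-t_n=O_P(1)$. Note that $e^t\Gamma$ is increasing and that $\|Sg\|\to\|g\|$ as $t\to\infty$. Hence, uniformly over bounded $x$ of either sign,
\begin{align*}
\cR(t_n+x)-\cR(t_n)&=2\int_{t_n}^{t_n+x}(\Gamma-\Theta)\,dt+o(\Gamma_n)\\
&\ge2\Gamma_n\int_0^x(e^{-y}-e^{-2y})\,dy+o(\Gamma_n)=\Gamma_n(1-e^{-x})^2+o(\Gamma_n).
\end{align*}
By \eqref{eq:basic}, $\hat t-t_n\to0$ in probability. This implies all the assertions. \qed

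\subsection{Proof of Theorem~\ref{thm:main}}

Let $T=n\|\hf_{\hl}-f_*\|^2$. Let $U_n$ and $U_n^*$ be the values of $U(t_n)$ for $p(s)=s^2$ and the pairs $(\xi,\xi)$ and $(\xi^*,\xi^*)$. By Proposition~\ref{prop:sel}, $\hl\to0$ in probability and $\Delta(\hat t)=O_P(\Lambda_n)$. The increments of $V$ and $D^\bc$ are bounded by a multiple of those of $\cN$. Expanding the squares in Lemma~\ref{lem:lin} and applying Lemma~\ref{lem:fl}, we obtain
\begin{equation}\label{eq:three}
\begin{aligned}
T&=V_n+U_n+(n/m)D_n+o_P(\Lambda_n),\\
\|B_{\hl}\|^2&=V_n+U_n^*+o_P(\Lambda_n),\\
\|B_{\hl}-\widehat b_{\hl}\|^2&=V_n+U_n^*+(n/m)D_n+D_n^\bc+o_P(\Lambda_n).
\end{aligned}
\end{equation}
Here $U_n$ and $U_n^*$ are $O_P(\Sigma_n)$. Pass to a subsequence on which $n/m$, $\omega_n$ and $\omega_n^\bc$ converge in $[0,\infty]$.

{\it Case 1: $\omega_n\to\infty$.} Then $D_n^\bc\asymp D_n\asymp\Lambda_n$, and every random term on the right of \eqref{eq:three} is $o_P(D_n)$. The two coverages tend to zero and one. By Chebyshev's inequality, so do the right sides of \eqref{eq:cov} and \eqref{eq:covbc}.

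{\it Case 2: $\omega_n$ is bounded.} Then $\Lambda_n\asymp\Sigma_n$. Moreover $\cN_n\lesssim\Gamma_n\log n\lesssim\cN_n^h\log n$, so $\cN_n$ is at most a power of $\log n$.

Along a further subsequence, the ordered eigenvalues of $SMS/\Sigma$ at $t_n$ converge to limits $v_j\ge0$. Then $G_n$ converges to the distribution function $G$ of $v_0z_0+\sum_{j\ge1}v_j(z_j^2-1)$, with independent standard normal $z_j$ and $v_0^2=1-2\sum_{j\geq1}v_j^2$. This $G$ is continuous, and strictly increasing where $0<G<1$. Under (B), $M$ is bounded, so $v_j=0$ for $j\ge1$ and $G=\Phi$.

Let $\xi^{**}$ and $U_n^{**}$ be built from an independent set of multipliers. At $t_n$, the triple $(S\xi,S\xi^*,S\xi^{**})$ equals $n^{-1/2}\sum W_i$ for i.i.d.\ centered $W_i$. Their covariance is block diagonal with blocks $SM^wS$, where $M^w$ is defined like $M$ with $w$ in place of $\rho$. By \eqref{eq:W} below,
\[
\EE\|W_1\|^2\lesssim\cN_n,\qquad\EE\|W_1\|^3\lesssim n^{1/2-\eta}\cN_n^{3/2},\qquad\EE\|W_1\|^4\lesssim n\cN_n^2 .
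\]
For fixed real $u_0,u_1,u_2$, let $F(x)=\exp(\mathrm i\sum_ju_j\|x_j\|^2/\Sigma_n)$ on $(\ell^2)^3$. Its second-order Taylor remainder at $x$ with increment $y$ is $\lesssim(1+\|x\|)^3\|y\|^3$. Replace the $W_i$ one at a time by Gaussian elements with the same covariance. Every hybrid sum has fourth moment $\lesssim\cN_n^2$, so $\EE F$ changes in total by $O(n^{-\eta}\cN_n^3)=o(1)$. Passing from $M^w$ to $M$ adds an independent Gaussian element with second moment $O(n^{-\eta}\cN_n)$, which also changes $\EE F$ by $o(1)$.

With \eqref{eq:diag}, this shows that $(U_n,U_n^*,U_n^{**})/\Sigma_n$ converges in law to three independent draws from $G$. The first two moments of $P(U_n^*\le x\Sigma_n\mid\text{data})$ therefore tend to $G(x)$ and $G(x)^2$. So this conditional probability tends to $G(x)$ in probability. Formulas \eqref{eq:cov} and \eqref{eq:covbc} now follow from \eqref{eq:three}.

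Finally, $\omega^\bc\le\omega\lesssim\omega^\bc+1/\Sigma$. The sequence $t_n$ tends to infinity with bounded steps, and $\Gamma/\Sigma$ changes by a bounded factor over bounded intervals. Hence $\omega_n\to0$ if and only if $\omega\to0$. Statements (1)--(3) follow from these facts and the strict monotonicity of every limit $G$. \qed

\subsection{Proofs of Corollaries~\ref{cor:bd}--\ref{cor:heavy}}

We use $\omega+1/\Sigma\asymp\nu/\Sigma$ and $|\cN-\#\{j:\mu_j\ge\lambda\}|\le2\dot\cN$. The constant $L$ is taken large.

\begin{proof}[Proof of Corollary~\ref{cor:bd}]
Under (B), $\nu/\Sigma\asymp(1+\dot\cN)/\sqrt\cN$, which gives the criterion. In case (1), $\nu\asymp\cN\asymp e^{t/\beta}$. In case (2), $\nu\asymp(1+t)^{(1/\zeta-1)_+}$ and $\cN\sim(t/c)^{1/\zeta}$. Assumption~\ref{as:spec} holds in both cases, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{lemma}[Gaussian kernel spectrum]\label{lem:gauss}
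In the setting of Corollary~\ref{cor:gauss}(1), $\cN\asymp(t/\log t)^d$ as $t\to\infty$. Moreover, $\nu\asymp1$ if $d=1$, and $\nu\asymp t^{d-1}/\log^dt$ if $d\ge2$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Lemma~\ref{lem:gauss} verifies Assumption~\ref{as:spec}. It gives $\omega\to0$ for $d=1$ and $\omega\asymp t^{d/2-1}/(\log t)^{d/2}$ for $d\ge2$. This proves (1).

In (2), the eigenvalues are $(1-e^{-u})^2e^{-u\ell}$ with multiplicity $\ell+1$, where $\ell\ge0$ and $u=\log\{(3+\sqrt5)/2\}$ (Rasmussen and Williams, 2006, Section~4.3.1). Thus $\nu\asymp1+t$. Also $M=\sigma^2I$, so $\Sigma\sim\sigma^2t/u$. With $F_i(x)=e^{2x}(1+e^x)^{-i}$ and $t'=t+2\log(1-e^{-u})$, dominated convergence gives
\[
\omega=\sum_{\ell\in\mathbb Z}F_3(t'-u\ell)+o(1),\qquad\omega^\bc=\sum_{\ell\in\mathbb Z}F_4(t'-u\ell)+o(1).
\]
The Fourier transforms of $F_3$ and $F_4$ are beta integrals, with moduli
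\[
\frac{\pi y\sqrt{1+y^2}}{2\sinh\pi y}\qquad\text{and}\qquad\frac{\pi y(1+y^2)}{6\sinh\pi y}.
\]
By Poisson summation, the two sums are within $10^{-5}$ of $1/(2u)\approx0.5195$ and $1/(6u)\approx0.1732$. As $\Phi^{-1}(0.9)\approx1.2816$, the coverages are $\Phi(0.762)\approx0.777$ and $\Phi(1.455)\approx0.927$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Condition (H) holds for $2<\theta<1+1/a$, and $\nu\asymp\cN^{(1-\zeta)_+}$. Index the $s_j$ by frequency. Since the noise variance is bounded above and below,
\[
\Sigma^2\asymp\sum_{\ell\in\mathbb Z}|\widehat\rho(\ell)|^2c_\ell,\qquad c_\ell=\sum_js_j^2s_{j+\ell}^2 .
\]
For large $|\ell|$, $|\widehat\rho(\ell)|\asymp|\ell|^{a-1}$. We have $c_\ell\le\cN$ and $\sum c_\ell\le\cN^2$. We also have $c_\ell\gtrsim\cN$ when $|\ell|$ is at most a small multiple of $\cN$. Splitting the sum at $|\ell|=\cN$ gives $\Sigma^2\asymp\cN^{2a}$. Thus $\nu/\Sigma\asymp\cN^{(1-\zeta)_+-a}$, and Theorem~\ref{thm:main} applies.
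\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

A subscript $0$ means evaluation at $t_0=\frac12\log n$. Since $\lambda_n/\lambda_0\asymp\Gamma_n^{1/2}$ and $\dot\cN\le\cN$,
\begin{equation}\label{eq:N0}
\cN_n\lesssim\cN_0\lesssim\cN_n\Gamma_n^{1/2}\lesssim\cN_n^{3/2}.
\end{equation}
Moreover $\Gamma_n=o(\cN_0)$. This is clear on subsequences where $\Gamma_n$ is bounded. Where $\Gamma_n\to\infty$, we have $t_0-t_n\to\infty$ and $\cN_0\gtrsim\Gamma_n(t_0-t_n)$. It follows that $\Lambda_n=o(\cN_0)$.

{\it Step 1: expansion.} Let
\[
J=T-n\|\hf_{\hl}-\hf_{\lambda_0}\|^2,\qquad J^*=\|B_{\hl}\|^2-\|B_{\hl}-B_{\lambda_0}\|^2 .
\]
The ball covers $f_*$ exactly when $J\le\widehat q(J^*)$. Put $a_j(t)=s_j(t_0)\{2s_j(t)-s_j(t_0)\}$. Let $U$ and $U^*$ be the off-diagonal parts of $\ip\xi{A\xi}$ and $\ip{\xi^*}{A\xi^*}$. We claim that, with $C_n=\sum a_j(\hat t)M_{jj}$,
\begin{equation}\label{eq:J}
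J=C_n+U(t_n)+o_P(\cN_0^{1/2}),\qquad J^*=C_n+U^*(t_n)+o_P(\cN_0^{1/2}).
\end{equation}
Let $Y(t)=\ip{SS_0g}\xi$. Apply $\|x\|^2-\|x-y\|^2=2\ip xy-\|y\|^2$, and use Lemma~\ref{lem:lin} and \eqref{eq:diag} at $\hat t$ and at $t_0$. Since $\sqrt n\lambda_0=1$, this gives
\begin{align*}
J&=C_n+U(\hat t)-2(1+\sqrt n\hl)Y(\hat t)+O_P(1+\sqrt n\hl)+O_P(n^{-\eta}\cN_0),\\
J^*&=C_n+U^*(\hat t)+O_P(n^{-\eta}\cN_0).
\end{align*}
Here $\sqrt n\hl=O_P(\Lambda_n^{1/2})=o_P(\cN_0^{1/2})$. For the other terms we argue along subsequences.

Suppose that $\omega_n$ is bounded. By Case~2 above and \eqref{eq:N0}, $\cN_0$ is at most a power of $\log n$ and $\Lambda_n\lesssim\cN_0^{1/2}$. Thus \eqref{eq:fl} controls $\sqrt n\hl Y(\hat t)$ and the increments of $U$ and $U^*$. Split $g$ into a finitely supported part and a part of norm at most $\epsilon$. This gives $\sup|Y|\le O_P(1)+\epsilon\|S_0\xi\|$, so $Y(\hat t)=o_P(\cN_0^{1/2})$.

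Suppose that $\omega_n\to\infty$. With probability tending to one, $|\hat t-t_n|\le1$ and $\hat t\le t_0$, so any $\eta<1/4$ is admissible. As $\cN_0\lesssim n^{\gamma/2}\log n$, the choice $\eta>\gamma/4$ gives $n^{-\eta}\cN_0=o(\cN_0^{1/2})$. On $[t_n-1,t_n+1]$, the $L^2$ norms of $Y$ and $\dot Y$ are bounded, and those of $\dot U$ and $\dot U^*$ are $\lesssim\|\dot a\|_2\lesssim\Gamma_n^{1/2}$. Integrating over this interval shows that the remaining terms are $O_P(\Gamma_n^{1/2})$. This proves \eqref{eq:J}.

{\it Step 2: normal limit.} At $t_n$ we have $|a_j|\le2s_j(t_0)$ and $a_j^2\ge s_j(t_0)^4-4s_j(1-s_j)$. Since $\Gamma_n=o(\cN_0)$, it follows that $[a]^2\asymp\|a\|_2^2\asymp\cN_0$.

We use Theorem~1 of Hall (1984). Let $H$ be a symmetric degenerate kernel of i.i.d.\ variables $O_i$, depending on $n$, and put $\widetilde H(x,y)=\EE H(O_1,x)H(O_1,y)$. The theorem states that the standardized sum $\sum_{i<i'}H(O_i,O_{i'})$ is asymptotically standard normal if
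\[
\EE\widetilde H^2+n^{-1}\EE H^4=o\big((\EE H^2)^2\big).
\]
With a second set of multipliers $z_i'$ and fixed $(u_0,u_1,u_2)\ne0$, take
\[
H=(u_0+u_1z_1z_2+u_2z_1'z_2')\,\rho(X_1)\varepsilon_1\,\rho(X_2)\varepsilon_2\sum_ja_j\phi_j(X_1)\phi_j(X_2).
\]
Then $\EE H^2=(u_0^2+u_1^2+u_2^2)[a]^2$. The nonzero eigenvalues of $H$ are those of the operators $u_iM^{1/2}AM^{1/2}$. They are bounded, so $\EE\widetilde H^2\lesssim\cN_0$. The sum over $j$ in $H$ is at most $2\kappa^2/\lambda_0$ in absolute value, so $\EE H^4\lesssim n\cN_0$. Hall's condition therefore holds.

By the Cram\'er--Wold device, $U(t_n)$ and two bootstrap copies of it, divided by $\sqrt2[a]$, converge to independent standard normal variables. The center $C_n$ is a function of the data. The two-moment argument in the proof of Theorem~\ref{thm:main} now gives $P(J\le\widehat q(J^*))\to1-\alpha$.

{\it Step 3: radius.} By \eqref{eq:J} and \eqref{eq:N0},
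\[
n\hat c^{\,2}-T=\widehat q(J^*)-J=O_P(\cN_0^{1/2})=o_P(\cN_n).
\]
By \eqref{eq:three}, $T\asymp\cN_n$ with probability tending to one. If $\mu_j\asymp j^{-\beta}$, then \eqref{eq:ln} gives $\cN_n\asymp n^{1/(2\beta+1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $p_n(f)$ be the probability, when $f_*=f$, that the plain ball covers $f$ for \emph{some} minimizer of $\widehat R$. For fixed $(X_i,\varepsilon_i)$, the criterion, the center and the radius are continuous in $(f,\lambda)$, and $\lambda$ ranges over a compact set. The set of $f\in\sH^r$ for which the event occurs is therefore closed. By Fatou's lemma, $p_n$ is upper semicontinuous.

By Baire's theorem, it suffices to show that each open set $\bigcup_{n\ge N}\{p_n<1/N\}$ is dense. So fix $f=\cL_Qg$ with $g\ne0$ finitely supported. We construct $f_n\to f$ in $\sH^r$ with $p_n(f_n)\to0$.

Define $t_n$, $\Lambda_n$ and $\Delta$ from $g$. Here $t_n\sim\frac12\log n$, $\cN\sim(t/c)^{1/\zeta}$ and $\Lambda_n=o(\cN_n)$. Choose $x_n$ with $\Lambda_n\ll x_n\ll\cN_n$. For a small $\delta>0$, choose $j_n$ with $\log(1/\mu_{j_n})\sim(\frac12+\delta)\log n$, and set
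\[
f_n=f+(x_n/n)^{1/2}\phi_{j_n}.
\]
Then $f_n\to f$ in $\sH^r$, provided that $(\frac12+\delta)(1+2r)<1$.

The remainder bounds in the proof of Lemma~\ref{lem:lin} involve $g$ only through $n\lambda^2\|S^{1/2}g\|^2$. Replacing $g$ by $\cL_Q^{-1}f_n$ increases this quantity by at most $x_n\lambda/\mu_{j_n}\lesssim n^{2\delta}\Xi$. For small $\delta$, the expansions thus hold at $f_n$ with a smaller $\eta$. The only change in $e_l$ is the extra term $-(x_nm/n)^{1/2}(1-s_{j_n})\phi_{j_n}$. Single coordinates of the noise sequences are $O_P(1)$, so the leading term of the criterion changes by $O_P(x_n)$, uniformly in $\lambda$.

Now \eqref{eq:drift} gives $\Delta(\hat t)=O_P(x_n)=o_P(\cN_n)$. Hence $\hat t/\log n\to1/2$ and $s_{j_n}(\hat t)\to0$ in probability. Lemma~\ref{lem:fl} yields
\[
T\ge V(\hat t)+x_n+o_P(x_n),\qquad\|B_{\hl}\|^2=V(\hat t)+o_P(x_n).
\]
The coverage therefore tends to zero for every measurable choice of minimizer. Choosing one that covers whenever possible gives $p_n(f_n)\to0$. \qed

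\section{Proofs of Technical Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:spec}}

The matrix $M$ represents multiplication by $\rho\,\EE[\varepsilon^2\mid X]$ in the system $(\phi_j)$. This gives $M_{jj}\asymp1$ in both cases. Under (B) it gives $cI\preceq M\preceq CI$, and so $[a]=\|M^{1/2}AM^{1/2}\|_{\mathrm{HS}}\asymp\|a\|_2$.

We have $s_j(1-s_j)\le e^{-|t-\log(1/\mu_j)|}$. Summing over windows of length $2L$ and using $\gamma<1$ gives $\dot\cN\lesssim\nu$. For the indices counted by $\nu$, both $s_j$ and $1-s_j$ are bounded below. This proves the first chain. Since $s_1\gtrsim1$, it also gives $\nu\lesssim\sum s_j^4$. The inequality $s\le s^4+3s(1-s)$ then gives $\cN\asymp\sum s_j^4\lesssim\Sigma^2$. Integrating $\dot\cN\lesssim\nu$ gives $\cN\lesssim(1+t)\Gamma$. The logarithmic derivative of $s_j^2(1-s_j)$ is $2-3s_j\in[-1,2]$, which bounds $\dot D$.

As $[a]\le[|a|]$, we may assume $a\ge0$. The bound $[a]\lesssim\|a\|_1$ follows from $M_{jk}^2\le M_{jj}M_{kk}$. Under (B) also $[a]\lesssim\|a\|_1^{1/2}$, so any $h$ works. Under (H), split $M=M'+M''$ according to whether $\rho\le x$ or $\rho>x$. Then $\|M'\|\lesssim x$ and $M''_{jj}\lesssim x^{2-\theta}$, so
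\[
[a]=\|A^{1/2}MA^{1/2}\|_{\mathrm{HS}}\lesssim x\|a\|_1^{1/2}+x^{2-\theta}\|a\|_1 .
\]
Taking $x=\|a\|_1^{1/(2\theta-2)}$ gives $h=\theta/(2\theta-2)$. The choice $a_j=s_j^2$ bounds $\Sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}

Let $\psi=S^{1/2}\phi$. For some $\eta>0$, uniformly in $j$ and $t\le\chi\log n$,
\begin{equation}\label{eq:W}
\begin{gathered}
\sup_xw\|\psi\|^2\lesssim n^{1-2\eta},\qquad\sup_xw^2\|\psi\|^2\lesssim n^{1-2\eta}\cN,\\
\EE_\QQ\big[(1-w/\rho)\|\psi\|^2\big]\lesssim n^{-\eta},\qquad0\le M_{jj}-M^w_{jj}\lesssim n^{-\eta}.
\end{gathered}
\end{equation}
Under (B), $w=\rho$ and $\|\psi\|^2\le\kappa^2/\lambda$. So \eqref{eq:W} holds with $\eta=(1-\chi)/2$, and with $\eta=1/4$ for $t\le\frac12\log n$. Under (H), $\|\psi\|^2\lesssim\cN$ and $w=\rho\wedge\tau$, where $\tau\le n^{1/\theta}$ and $1\lesssim\cN\lesssim n^{-\eta_0}\tau^{\theta-1}$. The four quantities are then $\lesssim\tau\cN$, $\tau^2\cN$, $\tau^{1-\theta}\cN$ and $\tau^{2-\theta}$, which gives \eqref{eq:W}. Logarithmic factors are absorbed throughout by decreasing $\eta$ by an arbitrarily small amount.

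Write $w_i=w(X_i)$ and $\psi_i=\psi(X_i)$, and let $E=n^{-1}\sum w_i\psi_i\otimes\psi_i-S$. By \eqref{eq:W}, $\|\EE E\|\lesssim n^{-\eta}$. We use the following consequence of the Bernstein inequality of Minsker (2017). Take independent centered self-adjoint operators of norm at most $R$, whose total variance has norm at most $v$ and trace at most $vN$, where $N\ge2$. Their sum has norm $O_P(\sqrt{v\log N}+R\log N)$.

At $\lambda=n^{-\chi}$, this applies with $R\asymp v\asymp n^{-2\eta}$ and $N\lesssim n$. Increasing $\lambda$ multiplies $E$ on both sides by a contraction. Hence $\sup_t\|E\|=O_P(n^{-\eta})$. For the last assertion of the lemma, start from $\lambda=n^{-1/2}$ instead.

Both $\|S^{1/2}\xi\|^2$ and $n^{-1}\sum w_i^2\varepsilon_i^2\|\psi_i\|^2$ increase in $t$ and have mean $\lesssim\cN$. Also $\cN(t+1)\le e\cN(t)$. Markov's inequality on a grid of unit spacing shows that both are $O_P(\log n)\,\cN$, uniformly in $t$. The same bounds hold for $\xi^*$ and on each $\mathcal T_l$ and $\mathcal V_l$.

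Every $f\in\sH$ can be written as $S^{1/2}v$ with $v\in\ell^2$, and then $f(x)=\ip v{\psi(x)}$. We have $S^{1/2}\cL_Q^{-1}k(x,\cdot)=\psi(x)$ and $\lambda S\cL_Q^{-1}=I-S$. Therefore $S^{1/2}\cL_Q^{-1}(\cL_n+\lambda)S^{1/2}=I+E$. The normal equations give
\begin{gather*}
\sqrt n(\hf_\lambda-f_*)=S^{1/2}v,\qquad v=(I+E)^{-1}S^{1/2}(\xi-\sqrt n\lambda g),\\
\widehat b_\lambda=S^{1/2}(I+E)^{-1}\big\{\sqrt n\lambda S^{1/2}g+(I-S)v\big\}.
\end{gather*}
Replacing $(I+E)^{-1}$ by $I$ proves the first and third expansions.

Next, $B_\lambda=n^{-1/2}\sum(z_i-\bar z)\widehat V_i$, where
\[
\widehat V_i=w_i\big(\varepsilon_i-n^{-1/2}\ip v{\psi_i}\big)S^{1/2}(I+E)^{-1}\psi_i .
\]
When $\|E\|\le1/2$, the first bound in \eqref{eq:W} gives
\[
\frac1n\sum_i\|\widehat V_i-w_i\varepsilon_iS^{1/2}\psi_i\|^2\lesssim\frac{\|E\|^2}n\sum_iw_i^2\varepsilon_i^2\|\psi_i\|^2+n^{-2\eta}\ip v{(S+E)v}.
\]
The left side bounds the conditional second moment of the error made by replacing $\widehat V_i$ with $w_i\varepsilon_iS^{1/2}\psi_i$. Dropping $\bar z$ costs a further $\|S\xi\|^2/n$. This proves the second expansion.

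Finally, let $R_0$ be the value of $\widehat R$ with $f_*$ in place of every fit. Let $v_l$ be the analogue of $v$ on $\mathcal T_l$, and $E_l'$ the analogue of $E$ on $\mathcal V_l$. The $l$-th term in the average $m(\widehat R-R_0)$ is
\[
\Big\{\ip{v_l}{(S+E_l')v_l}-2\sqrt{m/m'}\,\ip{v_l}{S^{1/2}\xi_l'}\Big\}\Big/\frac1{m'}\sum_{i\in\mathcal V_l}\rho(X_i).
\]
The denominator is $1+O_P(n^{-1/2})$. The preceding bounds give the last expansion. \qed

\subsection{Proof of Lemma~\ref{lem:fl}}

On an interval of length at least one, every $C^1$ function $F$ satisfies
\begin{equation}\label{eq:sob}
\sup|F|\le\int(|F|+|\dot F|).
\end{equation}

{\it Diagonal terms.} These are absent for $(\xi_l',\xi_l)$. Otherwise they form an average of i.i.d.\ variables $w_i^2\varepsilon_i^2\sum_ja_j\phi_j(X_i)^2$, multiplied by $1$, $z_i^2$ or $z_i$. The mean is $\sum a_jM^w_{jj}$ in the first two cases and zero in the third. Since $|a_j|+|\dot a_j|\lesssim s_j$, \eqref{eq:W} shows that the average and its derivative have standard deviation $\lesssim n^{-\eta}\cN$. Apply \eqref{eq:sob} to the centered average divided by $\cN$, and use the last bound in \eqref{eq:W}. This proves \eqref{eq:diag}.

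{\it Off-diagonal terms.} Terms belonging to different unordered pairs are uncorrelated, and $w\le\rho$. Hence $\|U\|_{L^2}\lesssim[a]$. Every $s_j$ is increasing, so $\|a(t)-a(t')\|_1\lesssim|\cN(t)-\cN(t')|$. By linearity in $a$,
\[
\|U(t)-U(t')\|_{L^2}\lesssim|\cN(t)-\cN(t')|^h .
\]
Dyadic chaining in the variable $\cN$ gives, because $h>1/2$,
\[
\EE\sup_{|\cN(t)-\cN_n|\le x}|U(t)-U(t_n)|\lesssim\sum_{i\ge0}2^{i/2}(2^{-i}x)^h\lesssim x^h .
\]
Summing over $x=2^i\Lambda_n$ and using $h<1$, we get
\[
\EE\sup_t\frac{|U(t)-U(t_n)|}{\Lambda_n+\Delta(t)}\lesssim\Lambda_n^{h-1}\to0 .
\]
If $p(1)=0$, then $\|a(t_n)\|_1\lesssim\Gamma_n$, so $U(t_n)=O_P(\Gamma_n^h)=o_P(\Lambda_n)$.

{\it Linear terms.} Let $Y=\ip{Ag}{\xi^1}$. Split $g$ into a finitely supported part and a part of norm at most $\epsilon$. Since $\|SMS\|\le\Sigma$,
\[
\|Y\|_{L^2}+\|\dot Y\|_{L^2}\le C_\epsilon+C\epsilon\,\Sigma^{1/2}.
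\]
The function $\Sigma$ is increasing, and its increments are bounded by a multiple of those of $\cN$. Hence $\Sigma(t)\lesssim\Lambda_ne^{(t-t_n)_+}$.

Let $F=\Theta^{1/2}/(\Theta+\Lambda_n)$. Then $|\dot F|\le F$ and $\int F\lesssim\Lambda_n^{-1/2}$. For $t\ge t_n$, also $F\le\Lambda_n^{-1/2}e^{-(t-t_n)}$. By \eqref{eq:sob},
\[
\EE\sup|FY|\lesssim C_\epsilon\Lambda_n^{-1/2}+\epsilon .
\]
Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof of \eqref{eq:fl}. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

{\it Eigenvalues.} By the min--max principle, each ordered eigenvalue changes by at most a fixed factor if we replace $k$ by $e^{bx\cdot y}$ and $\QQ$ by Lebesgue measure. For $d=1$, the eigenvalues are then the squared singular values of the map $\mathcal J:\ell^2\to L^2[-1,1]$ that sends the $j$-th basis vector to $(b^j/j!)^{1/2}x^j$, $j\ge0$.

Define $\mathcal J_0$ in the same way, with the monic Legendre polynomial $P_j$ in place of $x^j$. The $P_j$ are orthogonal, with norm $\asymp2^{-j}$. By Rodrigues' formula, the coefficient of $P_i$ in $x^{i+2\ell}$ is
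\[
\frac{(i+2\ell)!}{i!\,2^\ell\,\ell!\,\prod_{u=1}^\ell(2i+2u+1)}.
\]
The roots of $P_{i+2\ell}$ are symmetric and lie in $[-1,1]$, so its coefficient of $x^i$ is at most $\binom{\lfloor i/2\rfloor+\ell}{\ell}$ in absolute value. Both numbers are at most $\{(i+2\ell)!/i!\}^{1/2}/\ell!$.

Thus $\mathcal J=\mathcal J_0C$ and $\mathcal J_0=\mathcal JC'$, where $C$ and $C'$ are supported on the even superdiagonals and have entries bounded by $b^\ell/\ell!$ on the $2\ell$-th. Both have norm at most $e^b$, so $\mathcal J$ and $\mathcal J_0$ have comparable singular values. Now take tensor products. Up to a bounded error and rearrangement, the numbers $\log(1/\mu_j)$ are
\[
\varphi(j_1)+\dots+\varphi(j_d),\qquad\varphi(j)=\log j!+j\log(4/b),\qquad j_1,\dots,j_d\ge0 .
\]

{\it Counting.} The number of these sums below $t$ is $\asymp(t/\log t)^d$. It remains to count the sums within $L$ of $t$, for each large fixed $L$. Call this count $\nu_d(t)$. The gaps of $\varphi$ diverge, so $\nu_1\lesssim1$.

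For $d=2$, consider the line $j_1+j_2=\ell$. By symmetry take $j_1=\lceil\ell/2\rceil+i$ with $i\ge0$. Write the sum as $y_\ell+\delta_\ell(i)$, where $\delta_\ell(0)=0$. Then $y_{\ell+1}-y_\ell=\log\ell+O(1)$ and $\delta_\ell\le\ell\log2$. The increment
\[
\delta_\ell(i+1)-\delta_\ell(i)=\log\frac{j_1+1}{\ell-j_1}
\]
is at least $(2i+1)/\ell$, and is $\lesssim(i+1)/\ell$ for $i\le\ell/4$. Hence $\delta_\ell(i)\asymp i^2/\ell$. It follows that the number of $i$ with $|\delta_\ell(i)-x|\le L$ is
\begin{itemize}
\item zero unless $-L\le x\le\ell+L$;
\item $\lesssim\{\ell/(1+|x|)\}^{1/2}$ in that range;
\item at least one if $0\le x\le c\ell$, for a small $c>0$.
\end{itemize}
Take $x=t-y_\ell$. The relevant $\ell$ are all $\sim t/\log t$, and consecutive values of $x$ are $\sim\log t$ apart. Summing over $\ell$ gives $\nu_2(t)\asymp t/\log^2t$.

For $d\ge3$, we have $\nu_d(t)=\sum_j\nu_{d-1}(t-\varphi(j))$. At most $O(t/\log t)$ terms are nonzero, and $\asymp t/\log t$ of them have $\varphi(j)\le t/2$. Induction gives $\nu_d\asymp t^{d-1}/\log^dt$. Finally, the order of $\cN$ follows from $|\cN-\#\{j:\mu_j\ge\lambda\}|\lesssim\nu$. \qed

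\end{document}
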